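# A Strongly Polynomial Algorithm for Finding an Optimal Independent Linkage with Few Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted independent linkage problem on a directed graph with $N$ vertices and arcs and with $k$ entrances and exits. The arc weights are arbitrary reals admitting no negative cycle, and the two matroids are given by rank oracles. We present a deterministic, strongly polynomial algorithm that finds an optimal independent linkage with $k^{4/3}N^{1/3+o(1)}$ rank queries. In particular, weighted matroid intersection on $n$ elements can be solved exactly with $n^{5/3+o(1)}$ rank queries, whatever the weights.

## 1. Introduction

S. Fujishige [9] introduced the weighted independent linkage problem as a generalization of the independent assignment problem of M. Iri and N. Tomizawa [13], and solved it for real weights by successive shortest paths. With $k$ entrances and exits, his method builds $O(k)$ auxiliary graphs at $O(k^2)$ oracle calls each.

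Later work concentrated on the special case of weighted matroid intersection, with $n$ elements and rank $r$. For integer weights bounded by $W$, Lee, Sidford and Wong [14] use $\tilde O(nr\log W)$ rank queries, and Ene and Nguyen [6] obtain this bound, in expectation, with independence queries. Tu [22] uses $\tilde O(nr^{3/4}\log W)$ rank queries and asks whether the dependence on $W$ can be removed. The strongly polynomial bounds are weaker. The survey in [6] lists $O(nr^2)$ independence queries [4], and Tu's shortest path routine gives $\tilde O(nr^{3/2})$ rank queries.

We prove that, for real weights without negative cycles, an optimal independent linkage can be found deterministically in strongly polynomial time with

$$k^{4/3}N^{1/3}\,2^{O(\sqrt{\log N\log\log N})}$$

rank queries (Theorem 5). For matroid intersection this is $n^{5/3+o(1)}$. When $r=\Theta(n)$, it is smaller than each of the bounds above, even for polynomially bounded weights.

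As in [11,20,22], we first compute a nearly feasible solution and then augment it. The new part is the first stage, whose cost must not depend on the number of scales in the weights. At most scales only a few arcs matter, and we confine their influence to a small set of terminals, which we treat recursively. Every recursive call leaves a small error at each terminal. The main point, Theorem 3, is that these errors can be kept from adding up.

Several ingredients are borrowed. The fixing of arcs follows Tardos [21], and the recursion resembles Eppstein's offline contraction [7]. Localization by small sink capacities comes from local flow algorithms [17]. Our price updates follow the auctions of [3,11,20], combined with the mirror map of [12] and a last-iterate argument in the manner of [19]. We also use binary search for exchanges [5,16], dynamic closest pairs [8], and Räcke's trees [18].

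## 2. Definitions and Problem Formulation

Let a directed graph have real arc weights $w_a$ and no negative cycle. An arc $a$ goes from $\partial^+a$ to $\partial^-a$. Matroids $M_1,M_2$ are given on disjoint vertex sets $V_1,V_2$, the *entrances* and *exits*, and $k=|V_1|+|V_2|$. An *independent linkage* is a set of arc-disjoint paths from $V_1$ to $V_2$ whose initial vertices are distinct and independent in $M_1$, and whose terminal vertices are distinct and independent in $M_2$. It is *optimal* if it has as many paths as possible and, subject to this, the least weight. We use standard facts on submodular and L-convex functions from [10,15].

**Standard form.** Add $k$ new entrances and $k$ new exits, joined in pairs by arcs of weight $1+2\sum|w_a|$. Let $M_i'$ be the truncation to rank $k$ of the direct sum of $M_i$ and the free matroid on the corresponding new vertices. For every entrance or exit $v$, add a vertex $e_v$, called a *terminal*, and an arc $(e_v,v)$ of weight zero. On the set $E$ of terminals put $M=M_1'\oplus(M_2')^*$. A rank query to $M$ costs $O(1)$ original queries.

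A *flow* $\varphi$ is a $0$–$1$ vector on the arcs whose net inflow is $1$ at each exit and $0$ at every other nonterminal. Let $x(\varphi)\in\{0,1\}^E$ be its outflow at the terminals. We seek a flow of least weight for which $x(\varphi)$ is a base of $M$. Such a flow exists and uses as few of the heavy new arcs as possible. Decomposing it into paths and cycles, and discarding the cycles and new paths, gives an optimal independent linkage.

From now on $V$ is the enlarged vertex set and $N$ counts the enlarged vertices and arcs. We may assume that $N$ exceeds any fixed constant. Logarithms are binary.

**Systems.** For $p\in\mathbb R^V$ put $\delta_ap=p(\partial^-a)-p(\partial^+a)$, and call $r_a(p)=\delta_ap-w_a$ the *residual* of $a$. We consider functions

$$\hat F(p)=h(p)+\sum_{a\in A_1}r_a(p)^+,\qquad h(p)=\max_{B\text{ base}}p(B)+\lambda^{T}p+\sum_{a\in A_0}(\delta_ap)^+,\tag{2.1}$$

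and $F(q)=\min\{\hat F(p):p|_E=q\}$. A minimizing $p$ is an *optimal extension* of $q$. The arcs of $A_1$ are called *weighted*.

In the standard form, $A_0$ consists of the arcs $(e_v,v)$, $A_1$ of the other arcs, and $-\lambda$ of the required net inflows. Flow duality then gives

$$F(q)=\max_B q(B)+\max_\varphi\{-q^Tx(\varphi)-w^T\varphi\}.\tag{2.2}$$

We shall derive further functions (2.1), always with $F$ finite. They arise by fixing the flow on arcs, changing weights, and restricting $M$ to its optimal bases for some price vector.

A *system* is such a function together with a *domain* $D=\prod_{e\in E}D_e$, where each $D_e$ is $\mathbb R$, $\mathbb R_+$, $\mathbb R_-$ or $\{0\}$. A terminal is *movable* if $D_e$ is not a single point. We write $F_z(u)=F(u)-z^Tu$ and $h(X)=h(1_X)$. We need three properties.

**(P1)** The set function $h$ is submodular, and $h(p)=\int h(\{p>t\})\,dt$. The function $\hat F$ is convex, submodular, and unchanged by adding a constant to $p$. If $p$ is an optimal extension of $q$, then every $q'$ has an optimal extension within $\ell_\infty$-distance $t=\|q'-q\|_\infty$ of $p$. Indeed, by submodularity, any optimal extension of $q'$ remains optimal when truncated to $[p-t,p+t]$.

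**(P2)** As in (2.2), $F=F_1+F_2$ with $F_i(q)=\max_x\{q^Tx-\omega_i(x)\}$. Here $x$ ranges over a subset of $\{0,1\}^E$ for $i=1$ and of $\{0,-1\}^E$ for $i=2$. If one price $q_e$ is lowered, a maximizer $x$ can be updated to one of $x$, $x-1_e$, $x-1_e+1_{e'}$. The symmetric statement holds if a price is raised.

For $F_2$ the update is an augmentation along one cycle and needs no query. For $F_1$ it is one exchange, found by binary search with $O(\log k)$ queries [5,16,22]. This also holds for restricted matroids, whose optimal bases are greedy bases of $M$ for a lexicographic order. We always carry an optimal base along with the current prices.

**(P3)** For a convex function $H$ on $D$, call $q\in D$ *$(\beta,\eta)$-stationary* if

$$H(u)\ge H(q)-\beta\|u-q\|_1-\eta\qquad(u\in D).\tag{2.3}$$

By separation, this means that $H$, restricted to $D$, has an $\eta$-subgradient $g$ at $q$ with $\|g\|_\infty\le\beta$. If (2.3) is known only for $\|u-q\|_\infty\le t$, then convexity shows that $q$ is $(\beta+\eta/t,\eta)$-stationary.

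## 3. Auxiliary Graph Associated with a Base and a Flow

Call $(B,\varphi)$ a *tight pair* if it attains both maxima in (2.2) for some $q$. Its *deficiency* is the number of $e\in B$ with $x_e(\varphi)=0$. A tight pair of deficiency zero is optimal.

Its *auxiliary graph* consists of the residual arcs of $\varphi$, with the usual weights, and an arc $(e,e')$ of weight zero whenever $e\in B$, $e'\notin B$ and $B-e+e'$ is a base. All reduced lengths with respect to an optimal extension $p$ of $q$ are nonnegative.

**Lemma 1.** *A positive deficiency can be lowered by one with $O(k\log^3k)$ queries.*

*Proof:* This is the augmentation of [9,11]. Give $e$ the excess $1_B(e)-x_e(\varphi)$. A terminal of negative excess is reachable from those of positive excess, since otherwise the reachable set would have positive excess for every base and flow.

Take a shortest such path with the fewest arcs. Add to $p$ the distances, truncated at the length of this path, and augment. The path has no shortcut of reduced length zero, so its exchanges together yield a base [9, Lemma 1]. The new pair is tight.

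It remains to implement Dijkstra's method, with ties broken by the number of arcs. It needs the pair $(e,e')$ that minimizes $\operatorname{dist}(e)+p_e-p_{e'}$ over exchange arcs from a scanned $e$ to an unscanned $e'$. For a fixed $e$ or $e'$, the best partner in any given set is found by binary search with $O(\log k)$ rank queries. Eppstein [8] shows, for an arbitrary function of pairs, that the best pair between two changing sets can be maintained with $O(\log^2k)$ such searches per update, amortized. There are $O(k)$ updates. Q.E.D.

We next describe the elementary step of the first stage. Each movable terminal has an integer *label* $\ell_e$ and an increasing price function $\pi_e$. We keep a maximizer $x^1$ for $F_1$ at the prices $\pi_e(2\lfloor\ell_e/2\rfloor)$, and a maximizer $x^2$ for $F_2$ at the prices $\pi_e(2\lceil\ell_e/2\rceil)$. Put $g=x^1+x^2\in\{0,\pm1\}^E$.

A *move* at $e$ changes $\ell_e$ by $-g_e$. It changes exactly one price. By (P2), it costs $O(\log k)$ queries, and the unit $g_e$ stays at $e$, is transferred to another terminal, or disappears.

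**Lemma 2.** *In the standard form, let $q$ be $(\varepsilon,0)$-stationary for $F$ on $\mathbb R^E$, where $0<\varepsilon\le1$. Then a tight pair of deficiency $O(\varepsilon k)$ can be found with $O(\varepsilon^{-1}k\log k)$ queries.*

*Proof:* Use the price $q_e$ with $\ell$ as a secondary criterion, starting from $\ell=0$. Let $r=\lceil1/\varepsilon\rceil$, and move terminals with $g_e=1$ and $\ell_e>-r$ while there are any. A moved terminal never has $g_e<0$. So at the end $\ell^Tg\le-r\nu$, where $\nu$ is the deficiency.

Some subgradient $g^\circ$ at $q$ has $\|g^\circ\|_\infty\le\varepsilon$, and it is a sum of convex combinations of maximizers for $F_1$ and $F_2$. Hence $\ell^Tg\ge\ell^Tg^\circ-2|E|\ge-(\varepsilon r+2)|E|$. Q.E.D.

## 4. Fundamental Theorems

Fix $\varepsilon\in[N^{-1/3},1]$ and a large constant $C$. Put

$$\Lambda=2^{\lceil\sqrt{\log N\log\log N}\rceil},\qquad P=N^{20},\qquad J=\Lambda^{20}.$$

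Let $d^*$ be the least integer with $\Lambda^{d^*}>N$, and define

$$\varepsilon_{d^*}=\varepsilon,\qquad \varepsilon_{d-1}=\frac{\varepsilon_d}{2C\lceil\log N\rceil^2},\qquad \beta=\frac{\varepsilon_0}{J},\qquad \bar\beta=\frac{\varepsilon_0}{100}.$$

Since $(\log N)^{d^*}=\Lambda^{O(1)}$, we have $\varepsilon/\beta=\Lambda^{O(1)}$ and $\beta\ge1/N$. We shall use two lemmas.

**Lemma 3** ([18], for spanning trees [1,2]). *For a multigraph with at most $N$ edges, one can compute in polynomial time a distribution on polynomially many maximal spanning forests with the following property. For every edge $a$, the expected number of edges whose path in the forest contains $a$ is $O(\log^2N)$.*

For a finite L$^\natural$-convex function $\Gamma$ and $t>0$, define

$$U_{q,t}(X)=\frac{\Gamma(q+t1_X)-\Gamma(q)}t,\qquad L_{q,t}(X)=\frac{\Gamma(q)-\Gamma(q-t1_X)}t.$$

The function $L_{q,t}$ is supermodular and nonincreasing in $t$, and $U_{q,t}$ is nondecreasing in $t$. Every $\eta$-subgradient $g$ at $q$ satisfies

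$$L_{q,t}(X)-\eta/t\le g(X)\le U_{q,t}(X)+\eta/t.\tag{4.1}$$

Call $U_{q,t}(X)-L_{q,t}(X)$ the *width* of $X$ at $(q,t)$.

**Lemma 4.** (a) *If $S\subseteq\bigcup X_i$ is a Boolean combination of the sets $X_i$, then the width of $S$ is at most twice the sum of their widths.*

(b) *If $a\ge0$, $q-u\ge a+s+t$ on $X$, and $q-u\le a$ outside $X$, then $U_{u,s}(X)\le L_{q,t}(X)$.*

*Proof:* Adjoin a coordinate $o$, so that $\Gamma(p-p_o1)$ is submodular and invariant under adding constants.

(a) The values $U_{q,t}(X)$ and $L_{q,t}(X)$ are the maximum and minimum of $x(X)$ over a base polytope. Any base can be moved to the face maximizing $x(X_1)$ by transferring at most the width of $X_1$. Repeat this within that face for $X_2$, and so on. The last face is a product over the atoms of the sets $X_i$, so $x(S)$ is constant on it. On the way, $x(S)$ changes by at most the sum of the widths.

(b) The increment $\Gamma(p+s1_X)-\Gamma(p)$ is nonincreasing in the coordinates outside $X$, including $o$. By the invariance, it is nondecreasing in those inside $X$. Comparing $u+a1$ with $q-(s+t)1_X$ shows that the increment at $u$ is at most $\Gamma(q-t1_X)-\Gamma(q-(s+t)1_X)$. By convexity this is at most $sL_{q,t}(X)$. Q.E.D.

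The first theorem improves precision at a cost proportional to the number of movable terminals.

**Theorem 1.** *Let $F$ satisfy* (P2), *and let $D$ be a product of closed intervals with $m$ movable terminals. Let $\psi$ be a given separable convex function with slopes in $[-\theta,\theta]$, where $\theta=O(1)$. Suppose that $q$ is $(\beta_0,\eta)$-stationary for $F+\psi$, and that $\beta_0,\beta_1\le\theta$ and $0<\beta_1\le1$. For any integer $n\ge1$, we can find a $(\beta_0+\beta_1,2^{-n}\eta)$-stationary point within $\ell_1$-distance $2n\eta/\beta_1$ of $q$, using*

$$(m/\beta_1)\,(n\theta\log N/\beta_1)^{O(1)}$$

*queries.*

*Proof:* Put $\kappa=\beta_1/n$ and $H(u)=F(u)+\psi(u)+(\beta_0+\kappa)\|u-q\|_1$. Every $u$ with $H(u)\le H(q)$ is within $\ell_1$-distance $\eta/\kappa$ of $q$. Every $u$ with $H(u)\le\min H+\eta/2$ is $(\beta_0+\kappa,\eta/2)$-stationary. So it suffices to find a point with both properties, and to repeat this $n$ times.

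Translate and rescale so that $q=0$ and $\eta=\kappa$. Absorb the added term in $\psi$, enlarging $\theta$ by a constant factor. Then $H$ has a minimizer of $\ell_1$-norm at most $1$, and

$$F(u)\ge F(0)-\kappa-\theta\|u\|_1\qquad(u\in D).\tag{4.2}$$

*Parameters.* For a small constant $\omega$, let

$$\bar W=10\lceil\log N\rceil,\quad \alpha=\frac{\omega\kappa}{\theta^2\bar W},\quad \gamma\approx\frac{\omega\alpha\kappa^2}{\bar W^2},\quad r=\lceil1/\kappa\rceil,\quad n_0=\lceil\alpha/\gamma\rceil,$$

with $e^\gamma$ rational. Each of $\alpha\gamma\bar W$, $r\gamma\bar W^2$, $\gamma\bar W$ and $(\alpha\theta)^2\bar W$ is $O(\omega\alpha\kappa)$.

Use the prices $\pi_e(\ell)=\sinh(\gamma\ell)/m$, and allow only labels whose price lies in $D_e$. Let $p$ be the current price vector. Summing over movable terminals, define

$$W=\sum_e\cosh(\gamma\ell_e)/m\ \ge\ \max(1,\|p\|_1),\qquad B_u=W-\gamma\,u^T\ell.$$

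As a function of the labels, $B_u$ is separable and convex, and it is smallest when $p=u$. If $\gamma\ell$ changes by $v$ with $\|v\|_\infty\le1$, then $B_u$ increases by at most

$$v^T(p-u)+\|v\|_\infty^2W.\tag{4.3}$$

The vector $g$ is an $O(\gamma W)$-subgradient of $F$ at $p$, and $x^1,x^2$ give an estimate $\tilde F$ of $F(p)$ with error $O(\gamma W)$. Call $e$ *active* if $g_e\ne0$ and a move at $e$ is allowed. We use two operations.

A *round* moves all active terminals, each in the direction determined at the start of the round. Since units are only transferred or destroyed, the number of active terminals does not increase. Terminals blocked by the boundary have $g_e(p_e-u_e)\le0$ for each allowed price vector $u$. Hence (4.3) shows that a round lowers $B_u$ by at least

$$\gamma(F(p)-F(u))-O(\gamma^2W).\tag{4.4}$$

A *clean-up* first moves active terminals with $g_e=1$, each at most $r$ times, while possible. It then does the same for $g_e=-1$. In each half, every moved terminal ends with $g_e$ zero or of the sign being treated. Every remaining active terminal of that sign has had its price changed by at least $r\gamma/m$. If there are $\nu$ of them, the subgradient inequality at the end of that half shows that $F$ has dropped by at least $\nu r\gamma/m-O(\gamma W)$.

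Suppose $W\le\bar W$, and put $G=\tilde F-F(0)+3\theta\bar W$, evaluated before the clean-up. By (4.2), at most $4mG/(r\gamma)$ terminals are active afterwards.

*Batches.* A batch starts with $W\le\bar W/2$ and consists of $n_0$ rounds. Before each round, perform clean-ups while more than $8mG/(r\gamma)$ terminals are active. Each clean-up halves their number, so a batch has $O(\log N)$ clean-ups.

Since $B_0=W$, inequalities (4.2)–(4.4) show that $W$ grows in a batch by a factor at most $\exp(O(\alpha\theta+r\gamma\log N))\le2$. Thus $W\le\bar W$ throughout. Summing (4.4) with $u=0$ gives $\sum G=O(\bar W/\gamma)$ over the rounds. So a batch makes $O(m\bar W/(r\gamma^2)+mr\log N)$ moves, which is within the claimed bound.

Let $p^t$ be the prices at the start of round $t$. Choose $t^*$ to minimize $\tilde F(p^t)-\kappa t/(10n_0)$. Then $t^*\ge n_0/2$. Otherwise, summing (4.4) from $t^*$ onward with $u=p^{t^*}$ would lower $B_u$ from its minimum value by $\Omega(\alpha\kappa)-O(\omega\alpha\kappa)>0$.

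Return to the labels of time $t^*$. Subtract $t^*\xi$ from them, where $\xi\in\partial\psi(p^{t^*})$, round to integers, and truncate to the allowed ranges. This costs $O(m\log k)$ queries and ends the batch.

*Progress.* Let $u$ be a minimizer of $H$, rounded toward zero to allowed prices. Then $\|u\|_1\le1$ and $H(u)\le\min H+O(\gamma)$. For $t<t^*$ we have $F(p^t)\ge F(p^{t^*})-\kappa/10-O(\gamma\bar W)$. Truncation does not increase $B_u$. So (4.3) and (4.4) show that the batch lowers $B_u$ by at least

$$\gamma t^*\bigl(H(p^{t^*})-H(u)-\kappa/10\bigr)-O(\omega\alpha\kappa).$$

This is at least $\alpha\kappa/10$ unless $H(p^{t^*})\le\min H+\kappa/2$.

Initially $B_u=1$, and always $B_u\ge W-\ln(2mW)$. Until the first success, every batch therefore starts with $W\le\bar W/2$, and success occurs within $O(\bar W/(\alpha\kappa))$ batches. Run that many, stopping early if a batch would start with $W>\bar W/2$. Return the best of $0$ and the points $p^{t^*}$. Q.E.D.

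The second theorem shows that a few weighted arcs influence only a few terminals. All our applications of Theorem 1 will have $\theta=O(\varepsilon)$.

**Theorem 2.** *Let a system have fewer than $K$ weighted arcs, where $K\ge1$. Let $\epsilon$ be one of the $\varepsilon_d$, and let $\|z\|_\infty\le\varepsilon$. Suppose that $q$ is $(\bar\beta,\tau)$-stationary for $F_z$, with $\tau>0$, and that at most $K/\epsilon$ terminals have $|q_e|>\tau$. By two applications of Theorem 1, we can find a domain $D^\circ\subseteq D$ with at most $14K/\epsilon$ movable terminals such that:*

(i) *$q$ is within $\ell_\infty$-distance $2\tau$ of $D^\circ$;*

(ii) *every point that is $(\epsilon,0)$-stationary for $F_z$ on $D^\circ$ is $(2\epsilon,0)$-stationary on $D$.*

*Proof:* Let $\deg v$ count the weighted arcs at $v$, and write $|X|_E=|X\cap E|$. Consider the submodular function

$$f(X)=h(X)-z(X\cap E)-\deg(X)$$

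on the sets $X\subseteq V$ all of whose terminals may take positive values in $D$. Let $p$ be an optimal extension of $q$. Applying (2.3) along the ray $p+t1_X$ and letting $t\to\infty$ gives

$$f(X)\ge-\bar\beta|X|_E-3K.\tag{4.5}$$

Put $X_t=\{p>t\}$. Subtract from each $p_v$ the length of $[\tau,2\tau]\cap(-\infty,p_v]$. This lowers $h$ by $\int_\tau^{2\tau}h(X_t)\,dt$ and raises the other terms of $\hat F$ by at most $K\tau$. So by (2.3), some $t\in[\tau,2\tau]$ satisfies

$$f(X_t)\le\bar\beta|X_t|_E+K+1,\qquad |X_t|_E\le K/\epsilon.\tag{4.6}$$

Call $X$ *admissible* if, in addition, it contains all terminals with $q_e>2\tau$. Minimize the Lovász extension of $f(X)+\epsilon|X|_E$ over the corresponding face of $[0,1]^V$ by Theorem 1. Property (P2) is retained, because bounds on nonterminal potentials amount to extra arcs to and from an outside vertex. Every starting point is $(0,O(N))$-stationary, so $n=O(\log N)$ yields a $(\bar\beta/2,N^{-10})$-stationary point.

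Take its level set at the longest gap among its coordinates and $0,1$. Complete this set optimally on the nonterminals by a minimum cut computation. The resulting set $S^+$ satisfies, for all admissible $X$,

$$f(S^+)+\epsilon|S^+|_E\le f(X)+\epsilon|X|_E+\bar\beta|S^+\triangle X|_E.\tag{4.7}$$

Indeed, (P3) and the choice of the gap give this with $\bar\beta/2$ in place of $\bar\beta$ and an additive error of at most $N^{-8}$. That error is absorbed when the terminal parts differ, and is absent when they agree.

Taking $X=X_t$ and using (4.5) and (4.6), we get $|S^+|_E\le7K/\epsilon$. By submodularity and (4.7), every $X$ in the domain of $f$ satisfies

$$f(X\cap S^+)-f(X)\le f(S^+)-f(X\cup S^+)\le2\epsilon|X\setminus S^+|_E.\tag{4.8}$$

Let $u\in D$. In an optimal extension of $u$, lower all positive values outside $S^+$ to zero. Integrate (4.8) over the positive level sets. The term $\deg$ pays for the increase on the weighted arcs, so $F_z$ increases by at most $2\epsilon$ times the $\ell_1$-change of $u$.

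Construct $S^-$ symmetrically. Let $D^\circ$ allow positive values only in $S^+$ and negative values only in $S^-$, subject to $D$. Then (i) holds, and the projection $u^\circ$ of any $u\in D$ onto $D^\circ$ satisfies

$$F_z(u^\circ)\le F_z(u)+2\epsilon\|u-u^\circ\|_1.$$

For $q'\in D^\circ$ we have $\|u-q'\|_1=\|u-u^\circ\|_1+\|u^\circ-q'\|_1$, which proves (ii). Q.E.D.

The third theorem concerns a procedure that restores a small tolerance by adjusting the vector $z$. Fix $d\ge1$, a system, and $z^0$ with $\|z^0\|_\infty\le\varepsilon$. All vectors below are indexed by the movable terminals. Put

$$b=2\varepsilon_{d-1},\qquad R=\varepsilon_d=Cb\lceil\log N\rceil^2,\qquad \sigma=b/\Lambda^6,\qquad \Phi(x,c)=\sum_e(x_e-c)^+.$$

Let $\mathcal C$ be the set of multiples of $\sigma$ in $[b,R-b]$, so that $|\mathcal C|\le\Lambda^7$.

**Procedure RESET.** The input is a vector $\zeta$ with $\|\zeta\|_\infty\le R/2$, a point $q$ that is $(b,s)$-stationary for $F_{z^0+\zeta}$, and a precision $\eta^+\le s/P$ with $\log(s/\eta^+)=\Lambda^{O(1)}$.

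1° For $j=1,\dots,J$, put $\tau_j=P^{2j+1}s$. Let $\psi_j$ be the function with $\psi_j(0)=0$ whose derivative is $x/\tau_j$ truncated to $[-R,R]$. By Theorem 1, find a $(\beta,\eta^+)$-stationary point $u_j$ for $F_{z^0}(u)+\sum_e\psi_j(u_e-q_e)$. Put $\zeta_j=-\psi_j'(u_j-q)$, coordinatewise.

2° For $1<j<J$ and $c\in\mathcal C$, compute

$$\vartheta_j(c)=\frac{\Phi(\zeta_{j-1},c-3\beta)-\Phi(\zeta_{j+1},c+3\beta)}{\Phi(\zeta,c-2b)+b},$$

and the same quantity with all three vectors negated. Choose $j$ for which the largest of these values is least, and return $(u_j,\zeta_j)$.

In 1°, the point $q$ is $(0,N\tau_j)$-stationary, because $\psi_j(x)\ge R|x|-\tau_jR^2/2$. Hence

$$\|u_j-q\|_\infty\le N^5\tau_j.\tag{4.9}$$

Within $\ell_\infty$-distance $\beta\tau_j$ of $u_j$, linearizing the $\psi_j$ causes an error of at most $\beta/2$ times the $\ell_1$-distance. By (P3), $u_j$ is therefore $(2\beta,\eta^+)$-stationary for $F_{z^0+\zeta_j}$.

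**Theorem 3.** *Apply RESET at most $\Lambda^2$ times, first with $\zeta=0$ and then always with the vector returned last. Let the $i$-th application have inputs $q^i,s_i$ and output $(u^i,\zeta^i)$. Suppose that, whenever $i<i'$, we have $P^{2J+3}s_{i'}\le s_i$, and both $q^{i'}$ and $u^{i'}$ are within $\ell_\infty$-distance $s_i/P$ of $u^i$. Then $\|\zeta^i\|_\infty\le R/2$ for all $i$.*

*Proof:* We use induction on the number $I$ of applications. By symmetry, it suffices to bound $\zeta^I$ from above. Put $\zeta^0=0$ and

$$\Gamma(p)=\inf_{u\in D}\{F_{z^0}(u)+2R\|u-p\|_1\}.$$

This function is L$^\natural$-convex and $2R$-Lipschitz in the $\ell_1$-norm. An $\eta$-subgradient of $F_{z^0}$ on $D$ with $\ell_\infty$-norm at most $2R$ is also one of $\Gamma$. Thus $\Gamma$ has an $s_i$-subgradient $y^i$ at $q^i$, and an $(s_i/P)$-subgradient $g^i$ at $u^i$, with

$$\|y^i-\zeta^{i-1}\|_\infty\le b,\qquad \|g^i-\zeta^i\|_\infty\le2\beta.$$

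We write $\lesssim$ for inequality up to an additive $N^{-10}$. This absorbs the errors in (4.1), and the change in $U_{q,t}$ or $L_{q,t}$ when $q$ moves by at most $N^6t/P$.

*One application.* Put $t_j=P^{2j}s$ and

$$\mu_j(c)=\max_X\{L_{q,t_j}(X)-c|X|\}.$$

This is nonnegative, nonincreasing in $j$ and $c$, and convex in $c$.

Let $0<c<R-3\beta$. The interval $(\tau_j(c+2\beta),\tau_j(c+3\beta))$ contains a subinterval of length $s+t_j$ that is free of coordinates of $q-u_j$. Let $Z$ be the set of coordinates above it. By Lemma 4(b),

$$\{\zeta_j\ge c+3\beta\}\subseteq Z\subseteq\{\zeta_j>c+2\beta\},\qquad U_{u_j,s}(Z)\le\mu_j(c)+c|Z|.\tag{4.10}$$

Apply (4.1) to the subgradient at $u_j$, first at scale $s$ with (4.10), and then at scale $t_{j+1}$ with (4.9). We obtain

$$\Phi(\zeta_j,c+3\beta)\lesssim\mu_j(c),\qquad \mu_{j+1}(c)\lesssim\Phi(\zeta_j,c-3\beta).\tag{4.11}$$

So, up to negligible terms, the numerator of $\vartheta_j(c)$ lies between $\mu_j(c)-\mu_{j+1}(c)$ and $\mu_{j-1}(c-6\beta)-\mu_{j+2}(c+6\beta)$.

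The subgradient at $q$ shows that every $\mu_j(c-b)$ is at most the denominator. By convexity, $\mu_j(c-6\beta)-\mu_j(c+6\beta)$ is at most $24\beta/b$ times the denominator. Since $J\beta\le b$, telescoping gives $\sum_j\vartheta_j(c)=O(1)$, and each term is at least $-N^{-5}$. Averaging over $j$, we see that the chosen index satisfies

$$\mu_j(c)-\mu_{j+1}(c)=O(\Lambda^{-13})\,(\Phi(\zeta,c-2b)+b)\qquad(c\in\mathcal C).\tag{4.12}$$

*A tail estimate.* Put $\Xi(c)=b+\max_{i\le I}\Phi(\zeta^i,c)$ and $H=20\lceil\log N\rceil$. We claim that

$$\Xi(c_0+Hb)\le b+\Xi(c_0)/2\qquad\text{if }c_0\ge0\text{ and }c_0+Hb\le R-b.\tag{4.13}$$

Since $\Xi(0)\le N$, applying (4.13) $3\lceil\log N\rceil$ times gives $\Xi(c)\le3b$ for some $c=O(b\log^2N)$. Then $\zeta^I\le c+2b\le R/2$ if $C$ is large enough. So it remains to prove (4.13).

Write $\Xi=\Xi(c_0)$. By averaging, choose $c\in\mathcal C$ between $c_0+(H-2)b$ and $c_0+(H-1)b$ such that the numbers $n_i=|\{e:|\zeta^i_e-c|\le\sigma\}|$ satisfy

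$$\sum_in_i=O(\Lambda^{-4})\,\Xi/b.$$

Let $j$ be the index chosen in application $i$. Let $Z_i$ be its set (4.10), and let $\Delta_i=O(\Lambda^{-13})\Xi$ be an upper bound on its difference (4.12), large enough to cover the negligible errors as well.

Let $L_i$ be the function $L$ at the point $u^I$ and at the scale $t_{j+1}$ of application $i$. Let $X_i$ maximize $L_i(X)-c|X|$, with maximum $\nu_i$. Then $L_1\le L_2\le\cdots$, and $\nu_i$ differs negligibly from $\mu_{j+1}(c)$. By (4.1) and (4.10),

$$g^i(Z_i)-c|Z_i|\le\nu_i+O(\Delta_i),\qquad g^i(X_i)-c|X_i|\gtrsim\nu_i.\tag{4.14}$$

Subtract the second inequality from the first. An element of $Z_i\triangle X_i$ contributes at least $\sigma/2$, unless it is counted by $n_i$, in which case it contributes at least $-\sigma$. Hence $|Z_i\triangle X_i|=O(\Delta_i/\sigma+n_i)$.

By (4.10) and the Lipschitz bound, the width of $X_i$ at $(u^I,s_i)$ is $O(\Delta_i+R|Z_i\triangle X_i|)$. These widths sum to $O(\Lambda^{-3})\Xi$, and they can only decrease at the later, smaller scales. Also, by (4.14),

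$$\Phi(g^i,c)\le\nu_i+O(\Delta_i+\sigma n_i).\tag{4.15}$$

Put $Y_i=X_1\cup\dots\cup X_i$, and partition $Y_i$ into the atoms of $X_1,\dots,X_i$. Let $S$ be the union of the atoms that have more than half of their elements in $X_{i+1}$. Both $y^{i+1}$ and $g^i$ satisfy (4.1) at $(u^I,s_i)$ with negligible error. So Lemma 4(a) gives $(y^{i+1}-g^i)(S)=O(\Lambda^{-3})\Xi$. As $\|y^{i+1}-g^i\|_\infty\le2b$,

$$\nu_{i+1}\lesssim y^{i+1}(X_{i+1})-c|X_{i+1}|\le\Phi(g^i,c)+2b\,|X_{i+1}\triangle S|+O(\Lambda^{-3})\Xi.$$

This also holds for $i=0$, with $g^0=0$ and $S=\emptyset$.

An element of $X_{i+1}\triangle S$ either enters the union for the first time or has the size of its atom at least halved. Summing over $i$ and using (4.15), we get

$$\nu_I\le2b\,|Y_I|\,(1+\log N)+O(\Xi/\Lambda).\tag{4.16}$$

On the other hand, supermodularity and the choice of $X_i$ give

$$L_i(Y_i)-c|Y_i|\ge L_i(Y_{i-1})-c|Y_{i-1}|\ge L_{i-1}(Y_{i-1})-c|Y_{i-1}|\ge\dots\ge0.$$

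Thus $g^I(Y_I)\gtrsim c|Y_I|$, and so $(H-3)b|Y_I|\le\Xi$. Now (4.16) yields $\nu_i\le\nu_I\le\Xi/3$ for all $i$. Together with (4.15), this proves (4.13). Q.E.D.

## 5. Algorithm for Finding an Optimal Independent Linkage

Put $K_d=\Lambda^d$ and $Q_d=P^{(2J+10)(d+1)}$. The following procedure has a *height* $d$, with $0\le d\le d^*$. It receives:

- a system with fewer than $K_d$ weighted arcs and at most $14K_d/\varepsilon_d$ movable terminals;
- a vector $z^0$ with $\|z^0\|_\infty\le\varepsilon-\varepsilon_d$;
- a point $q$ that is $((d^*-d)\Lambda^3\beta,\eta)$-stationary for $F_{z^0}$, with $\eta>0$.

For $d\ge1$ write $K=K_{d-1}$, $\epsilon=\varepsilon_{d-1}$ and $Q=Q_d$. Give each vertex $v$ the *mass* $\deg v$, the number of weighted arcs at $v$, plus $\epsilon$ if it is a movable terminal. Add an artificial vertex $o$, with potential $0$ and with mass one more than all the others together. The total mass is $O(K_d)$.

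We keep an optimal extension $p$ of $q$, updated as in (P1).

**Procedure SOLVE**

0° Set $\zeta\leftarrow0$.

1° Set $z\leftarrow z^0+\zeta$. Set $\Delta\leftarrow Q^2\eta$ if $d\ge1$, and $\Delta\leftarrow P\eta$ if $d=0$. Sort $V\cup\{o\}$ by $p$, and cut at all gaps larger than $\Delta$ to form *clusters*. On each cluster let $c^0$ be a mass-weighted median of $p$, or any value of $p$ on it if $d=0$. On the cluster of $o$ take $c^0=0$. If $d=0$, return $c^0|_E$.

2° Call a weighted arc *near* if $|r_a(p)|\le\Delta$. Call a vertex *stray* if $|p_v-c^0_v|>P\eta$. Call a near arc *stray* if it has a stray end or $|r_a(p)|>P\eta$, and *ordinary* otherwise. If

$$\#\{\text{stray arcs}\}+\epsilon\,\#\{\text{stray terminals}\}\ge K/2,$$

apply Theorem 1 to $F_z$ with $\beta_1=\beta$ to update $q$ and divide $\eta$ by $Q^3$, and go to 1°.

3° Apply Lemma 3 to the multigraph formed by the ordinary arcs on the clusters. Each forest determines a vector $c$, constant on clusters, with zero residual on the forest. Normalize it to agree with $c^0$ on one cluster of each component, using the cluster of $o$ in its component. Choose the forest and the least $\rho\ge0$ such that fewer than $K/2$ ordinary arcs have $|r_a(c)|>\rho$.

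4° Form a *reduced system* $F'$ in the variables $p-c$, as follows.

- Replace $h$ by its directional derivative at $c^0$.
- Replace the term of each weighted arc that is not near by its current linear piece.
- Keep as weighted arcs, with weights $-r_a(c)$, the stray arcs and the ordinary arcs with $|r_a(c)|>\rho$.
- Move the other near arcs to $A_0$.
- Keep $D_e$ on the cluster of $o$, and use $\mathbb R$ elsewhere. Call this domain $D'$.

Apply Theorem 2 to $F'_z$ and $q-c|_E$ with $\tau=P^2\eta$. Call SOLVE at height $d-1$ on $F'$ and $D^\circ$, with the vector $z$, the projection of $q-c|_E$ onto $D^\circ$, and precision $P^3\eta$. Set $q$ to the result plus $c|_E$.

5° If $\rho=0$, return $q$. Otherwise update $q$ and $\zeta$ by RESET with $s=2N\rho$ and $\eta^+=\rho/Q^4$. Set $\eta\leftarrow\eta^+$ and go to 1°.

**Theorem 4.** *SOLVE returns an $(\varepsilon_d,0)$-stationary point for $F_{z^0}$ within $\ell_\infty$-distance $2Q_d\eta$ of its input. It passes through step 1° only $O(\Lambda\log^3N)$ times.*

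*Proof:* We use induction on $d$, and consider at first only the first $\Lambda^2$ iterations. At 1°, the point $q$ is stationary for $F_z$ with precision $\eta$. Its tolerance grows by $\beta$ in 2° and is reset to $2\beta$ in 5°. It therefore stays small enough for the recursive calls, and below $\bar\beta-\beta$.

*The reduction.* Step 4° produces a function of the form (2.1) with fewer than $K$ weighted arcs. Before near arcs are moved to $A_0$, it is, up to a constant and the shift by $c$, a convex minorant of $\hat F$. The two agree within distance $\Delta/2$ of $p$, since there the order of the clusters and the signs of the residuals of the other weighted arcs are preserved.

By (P1), optimal extensions of points near $q$ can be taken in this region. They are then local, hence global, minimizers for the minorant as well. Moving arcs to $A_0$ changes values by at most $N\rho$. Thus, for a suitable constant,

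$$F(c|_E+u)\ge F'(u)+\text{const}-N\rho\quad\text{for all }u,\tag{5.1}$$

$$F(c|_E+u)\le F'(u)+\text{const}+N\rho\quad\text{if }\|c|_E+u-q\|_\infty\le\Delta/3.\tag{5.2}$$

In the range of (5.2), the domains $D-c|_E$ and $D'$ coincide, and everywhere $D-c|_E\subseteq D'$. By (P3), $q-c|_E$ is stationary for $F'_z$ on $D'$ with precision $\eta+2N\rho$ and tolerance larger by at most $\beta$.

*Height zero.* The same argument applies with $c=c^0$, $\rho=0$, and no weighted arcs. Since $F'$ is then positively homogeneous, passing to infinity along rays in (2.3) shows that $0$ is $(\bar\beta,0)$-stationary for $F'_z$. Also $\hat F(c^0)=h(c^0)$, so equality holds in (5.1) at $u=0$. Hence $c^0|_E$ is $(\bar\beta,0)$-stationary for $F_z$. It is within $NP\eta$ of $q$.

*The recursive call.* Ordinary arcs have $|r_a(c^0)|\le3P\eta$. Hence $\|c-c^0\|_\infty\le3NP\eta$ and $\rho\le9NP\eta$. It follows that $\eta+2N\rho\le\tau$, and that only stray terminals have $|q_e-c_e|>\tau$. So Theorem 2 applies.

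Projection moves each coordinate by at most $2\tau$, so the projected point is stationary with precision $P^3\eta$. By induction, the recursive call moves it by at most $2Q_{d-1}P^3\eta$, which stays within the range of (5.2). By Theorem 2(ii), (5.1) and (5.2), the new $q$ is $(2\epsilon,2N\rho)$-stationary for $F_z$ on $D$. This is the input that RESET requires.

By (4.9) and the bounds just given, an iteration moves $q$ by at most $Q\eta$ and divides $\eta$ by at least $Q^3$. This proves the distance bound. After a RESET, all later movement is at most $2Q\eta^+\le s/P$, and all later values of $s$ are at most $P^2\eta^+$. So Theorem 3 applies, and $\|\zeta\|_\infty\le\varepsilon_d/2$ throughout. When $\rho=0$, the output is consequently $(\varepsilon_d,0)$-stationary for $F_{z^0}$.

*The number of iterations.* Since an iteration moves $p$ by much less than $\Delta$, clusters only split, and an arc that stops being near never becomes near again. Call a vertex *halved* in an iteration if the mass of its cluster falls to at most half. Define the *progress* of an iteration as the mass of the halved vertices plus the number of arcs that stop being near.

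A vertex of positive mass is halved $O(\log N)$ times, so the total progress is $O(K_d\log N)$. We show that every iteration except the last makes progress $\Omega(K/\log^2N)$. Let $\Delta'$ be the next value of $\Delta$.

Suppose the iteration ends in 2°. Then $p$ moves by at most $N^4\eta$, and each new cluster has diameter less than $P\eta$ in the old potentials. The new cluster of a stray vertex thus lies strictly on one side of the old median, so that vertex is halved. An arc with $|r_a(p)|>P\eta$ stops being near. The progress is at least $K/2$.

Suppose it ends in 5° with $\rho>0$. Let $Z$ be the set of ordinary arcs that stop being near or have a halved end. The progress is at least $|Z|$.

Each old cluster contains at most one new cluster that is not halved. Let $c^*$, on the old cluster, be a value of the new potential on that new cluster, if there is one. Every ordinary arc outside $Z$ has $|r_a(c^*)|\le3N\Delta'$.

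By Lemma 3, for some forest only $O(|Z|\log^2N)$ ordinary arcs lie in $Z$ or have a forest path that meets $Z$. For any other ordinary arc, summing around its fundamental cycle gives

$$|r_a(c)|\le3N^2\Delta'=3N^2\rho/Q^2<\rho.$$

By the minimality of $\rho$, the exceptional arcs number at least $K/2$. Hence $|Z|=\Omega(K/\log^2N)$.

There are therefore $O(\Lambda\log^3N)$ iterations, and this is less than $\Lambda^2$. Q.E.D.

**Algorithm for finding an optimal independent linkage**

0° Construct the standard form. If $k^2\le N$, take a tight pair for $q=0$ and go to 3°.

1° Choose a rational $\varepsilon\le1$ between $(N/k^2)^{1/3}$ and twice this value. Call SOLVE at height $d^*$ with $D=\mathbb R^E$, $z^0=0$, $q=0$ and $\eta=2\sum|w_a|$.

2° Find a tight pair of deficiency $O(\varepsilon k)$ by Lemma 2.

3° Apply Lemma 1 until the deficiency is zero. Decompose the flow and output the linkage.

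**Theorem 5.** *For real arc weights with no negative cycle and matroids given by rank oracles, the algorithm finds an optimal independent linkage. It is deterministic and strongly polynomial, and makes*

$$k^{4/3}N^{1/3}\,2^{O(\sqrt{\log N\log\log N})}$$

*rank queries.*

*Proof:* By (2.2), $F(0)\le\sum|w_a|$ and $F\ge-\sum|w_a|$, so the call in 1° is legitimate. Correctness follows from Theorem 4 and Lemmas 1 and 2. If $k^2\le N$, the $O(k^2\log^3k)$ queries of step 3° are within the bound. Suppose then that $k^2>N$.

A call at height $d$ applies Theorem 1 $\Lambda^{O(1)}$ times. Each application has $m=O(K_d/\varepsilon_d)$, $\beta_1\ge\beta$, $\theta=O(\varepsilon)$ and $n=\Lambda^{O(1)}$. Passing optimal bases between applications, and to and from recursive calls, costs $O(m\log k)$ queries each time. Apart from its recursive calls, the call therefore makes $K_d\,\varepsilon^{-2}\Lambda^{O(1)}$ queries.

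By Theorem 4, the number of calls at height $d$ is at most

$$\bigl(O(\Lambda\log^3N)\bigr)^{d^*-d}=(N/K_d)\,\Lambda^{O(1)}.$$

So step 1° makes $N\varepsilon^{-2}\Lambda^{O(1)}$ queries. Steps 2° and 3° make $O((k/\varepsilon+\varepsilon k^2)\log^3k)$. Our choice of $\varepsilon$ gives the stated total.

The remaining work consists of polynomially many sortings, applications of Lemma 3, and network computations with integral flows of polynomial size. Within an application of Theorem 1, all displacements are rational multiples of the initial precision, with polynomial bit length. The same holds for the $\tau_j$, so the vectors $\zeta$ are rationals of polynomial size.

Hence the weights undergo only additions, comparisons, and multiplications by rationals of polynomial size. Every number computed is an affine combination of the weights. The product of all denominators used is a common denominator for its coefficients and has polynomial bit length. Thus the algorithm is strongly polynomial. Q.E.D.

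**Remark 1.** For two matroids on $n$ elements, take two copies of the ground set joined by a perfect matching. Then $k,N=O(n)$, and a minimum-weight common independent set of maximum size is found with $n^{5/3+o(1)}$ rank queries. For the independent assignment problem with $k$ vertices and $m\ge k$ edges, the bound is $k^{4/3}m^{1/3+o(1)}$. Vertex-disjoint linkages are handled by splitting vertices.

**Remark 2.** The improvement concerns the number of rank queries. We have not optimized the polynomial running time, and we make no claim for independence oracles. When $N\ge k^2$, nothing is gained over the $O(k^2\log^3k)$ queries given by Lemma 1 alone. For matroids of small rank, the rank-dependent bounds of [6,14,22] can be smaller. Unlike the method of [9], the algorithm does not produce optimal linkages of all intermediate sizes.
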